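\documentclass[11pt,a4paper]{article}
\usepackage[left=25mm,right=25mm,top=25mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HNN}{\mathrm{HNN}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Local Modifications of Nearest-Neighbor\\
Representations with Boolean Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Boolean anchors a nearest-neighbor representation can
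need after one value of the represented function is changed. Let
$M(n,m)$ be the worst case over all functions of $n$ variables that
are representable with at most $m$ Boolean anchors. We prove four bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt,topsep=4pt,parsep=0pt]
\item For odd $n$, we have $M(n,2)=\Omega(2^n/\sqrt n)$. Thus a single
change does not preserve polynomial size.

\item For every $\eps>0$ and all sufficiently large $n$, a single change
can raise the minimum number of anchors from $O_\eps(\log n)$ to at least
$(1/2-\eps)2^n$.

\item The constant $1/2$ is optimal for $m=2^{o(n)}$, because
$M(n,m)\le\bigl(1/2+O(\sqrt{\log(2m)/n})\bigr)2^n$.

\item The order $\log n$ is optimal as well: if $m=o(\log n)$, then
$M(n,m)=o(2^n)$.
\end{enumerate}
These effects depend on keeping the anchors Boolean. If the corrected
representation may use coordinates that are multiples of $1/4$, then
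$m+d$ anchors suffice after any $d$ changes.
\end{abstract}

\noindent\textbf{Keywords:} Boolean functions, nearest-neighbor complexity,
Boolean anchors, local modifications, Hamming distance.

\section{Introduction}\label{sec:intro}

Suppose that a Boolean function is stored as a short list of labeled
points, called anchors, and is evaluated by finding the closest one.
One entry of its truth table turns out to be wrong. How long must the
corrected list be?

Redina~\cite{Redina} proved that two additional anchors suffice when
the anchors may lie anywhere in $\mathbb R^n$. For anchors restricted
to $\cube$, whose minimum number is denoted by $\HNN(f)$, the same paper
notes that one change can take the complexity from $1$ to $n+1$. This
excludes a constant additive bound but leaves room for a polynomial one.
For comparison, the size of a circuit over a fixed finite complete basis
changes by only $O(n)$~\cite{Krinkin}. We study the quantity
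\[
M(n,m)=\max\{\HNN(g):\HNN(f)\le m,\ \dist(f,g)=1\},
\]
where $f,g:\cube\to\{0,1\}$ and $\dist(f,g)$ counts the inputs on
which they differ. The representation of $g$ need not reuse any anchor
of $f$.

\paragraph{Related work.}
Boolean anchors were introduced by Hajnal, Liu, and Tur\'an~\cite{HLT}.
They showed that parity needs all $2^n$ points, that majority of an odd
number of variables needs two, and that some threshold functions need
exponentially many. DiCicco, Podolskii, and Reichman~\cite{DPR} used
shortest paths to show that each connected component of $f^{-1}(1)$
contains an anchor.

\v{C}epek and Gli\v{s}i\'c~\cite{CG} proved that the complexity can grow
exponentially under a conjunction of two functions or after fixing
linearly many variables. Their conjunction differs from each operand on
exponentially many inputs. They also showed that a nonempty $f^{-1}(1)$
together with its neighbors always forms a representation.

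Anthony~\cite{Anthony} observed that an anchor set is a union of
components of the graph of cube edges on which the function changes.
He proved that a random function typically has complexity close to
$2^{n-1}$ or to $2^n$, and approximated the complexity of symmetric
functions by weighted vertex covers of paths. A vertex cover of a path
also produces our constant $1/2$. We know of no earlier superpolynomial
lower bound for a single change to a polynomial-size representation.

\paragraph{Our results.}
One change can take majority from two anchors to $\Omega(2^n/\sqrt n)$
(Proposition~\ref{prop:majority}). Our main result locates the initial
size at which the cost becomes a constant fraction of the cube, and
finds that fraction. For $m=m(n)$ and $n\to\infty$,
\begin{equation}\label{eq:threshold}
\frac{M(n,m)}{2^n}\longrightarrow
\begin{cases}
0&\text{if }m=o(\log n),\\[2pt]
1/2&\text{if }m/\log n\to\infty\text{ and }\log m=o(n)
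\end{cases}
\end{equation}
(Corollary~\ref{cor:threshold}).

For the lower bound (Theorem~\ref{thm:lower}), we divide the cube into
levels according to the distance from the original anchors. We arrange
that most inputs lie in one large component of their level, and that
the function changes along every edge of these components. The changed
value forces one component into the new anchor set. This constraint
then passes from level to level and forces at least every second
component. Making the components large takes about $\log_2\log_2 n$
distance scales, each of which doubles the number of anchors.

Theorem~\ref{thm:half} shows that keeping roughly every second level
always suffices. Theorem~\ref{thm:few} shows that the scales cannot be
avoided. With $o(\log n)$ anchors, most inputs have their nearest anchor
in a cluster that is far from all other anchors, and most of the region
of such a cluster can be shielded from the change.

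Section~\ref{sec:general} gives the majority example and the general
upper bound. Sections~\ref{sec:lower} and~\ref{sec:few} treat the two
sides of the threshold. Section~\ref{sec:consequences} contains
consequences and open questions. Two estimates involving many scales
are proved in Appendices~\ref{app:block} and~\ref{app:exposed}.

\paragraph{AI methodology.}
This manuscript, including its proofs, was produced by an AI system.
The proofs have not been machine-checked.

\section{Preliminaries}\label{sec:prelim}

Write $d_H$ for Hamming distance and $|x|$ for the number of ones in
a string $x$. Points at distance one are neighbors and form an edge.
An edge $xx'$ is \emph{sensitive} for $f$ if $f(x)\ne f(x')$.

\begin{definition}[Hamming representations]
A nonempty set $A\subseteq\cube$ \emph{represents} $f:\cube\to\{0,1\}$
if $f(a)=f(x)$ whenever $a$ is a point of $A$ nearest to $x$. The least
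size of such a set is $\HNN(f)$.
\end{definition}

This is the model of~\cite{HLT}. Labels need not be specified, since
a Boolean anchor is its own nearest anchor and must carry its function value.

\begin{definition}[Levels]
The \emph{level} of $x$ with respect to $A$ is
$\varphi_A(x)=\min_{a\in A}d_H(x,a)$. An edge is \emph{flat} for $A$
if its endpoints have the same level. A \emph{flat component} is a
component of the graph of flat edges.
\end{definition}

The next criterion reformulates the shortest-path argument
of~\cite{DPR}; see also~\cite[Proposition~4.1 and Lemma~4.2]{Anthony}.

\begin{lemma}[Flatness]\label{lem:flat}
A nonempty set $A$ represents $f$ if and only if every edge sensitive
for $f$ is flat for $A$.
\end{lemma}

\begin{proof}
If $xx'$ is an edge with $\varphi_A(x')=\varphi_A(x)+1$, then an anchor
nearest to $x$ is also nearest to $x'$. So $f(x)=f(x')$ when $A$
represents $f$. Conversely, a shortest path from $x$ to a nearest anchor
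has no flat edge. If all sensitive edges are flat, $f$ is constant on it.
\end{proof}

\begin{corollary}\label{cor:force}
Let $B$ represent $g$. Then $\varphi_B$ is constant along every path of
sensitive edges. If all edges at $y$ are sensitive, then $B$ contains
$y$ and all its neighbors.
\end{corollary}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:flat}. For the second,
note that a point outside $B$ has a neighbor of smaller level.
\end{proof}

Logarithms are binary, and implicit constants are absolute unless a
subscript says otherwise. Probabilities and measures on a cube are uniform.
We use three standard estimates. A sum of $N$ independent uniform signs
takes any given value with probability $O(N^{-1/2})$. The largest
absolute value among $m$ such sums, independent or not, has expectation
$O(\sqrt{N\log(2m)})$. Finally, if flipping one bit changes
$F:\{0,1\}^k\to\mathbb R$ by at most $c$, then
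$\operatorname{Var}F\le c^2k/4$. The last two are the sub-Gaussian maximal
inequality and the Efron--Stein inequality~\cite{BLM}.

\section{Local modifications of Hamming representations}\label{sec:general}

We begin with the simplest case in which one change has a global effect.

\begin{proposition}[Majority]\label{prop:majority}
For odd $n\ge3$, we have $M(n,2)\ge2\binom{n}{(n-1)/2}$.
\end{proposition}

\begin{proof}
Majority is represented by $\{0^n,1^n\}$. Change its value at a point
$y$ of weight $(n-3)/2$. Every edge at $y$ becomes sensitive, so every
representation contains a point of weight $(n-1)/2$. The edges between
the two middle layers remain sensitive and form a connected graph.
By Corollary~\ref{cor:force}, both layers consist of anchors.
\end{proof}

For the upper bound, we show that consecutive levels have similar sizes.

\begin{lemma}[Level sizes]\label{lem:levels}
Let $1\le|A|\le m$, and let $a_s$ be the number of points of level $s$,
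with $a_{-1}=a_{n+1}=0$. Then
\[
v(A):=\sum_{s=0}^{n+1}|a_s-a_{s-1}|
=O\bigl(2^n\sqrt{\log(2m)/n}\bigr).
\]
\end{lemma}

\begin{proof}
A point of level $s$ has at least $s$ neighbors of level $s-1$, obtained
by moving towards a nearest anchor. It therefore has at most $n-s$
neighbors of level $s+1$. Counting edges gives $sa_s\le(n-s+1)a_{s-1}$.
Writing $u_+=\max\{u,0\}$, for $0\le s\le n$ we obtain
\[
a_s-a_{s-1}\le\frac{n-2s+1}{n-s+1}\,a_s\le\frac2n(n-2s+1)_+\,a_s.
\]
The total increase of the sequence equals its total decrease, so
\[
v(A)\le\frac4n\sum_{x\in\cube}\bigl(n-2\varphi_A(x)+1\bigr)_+.
\]
Now $n-2\varphi_A(x)=\max_{a\in A}(n-2d_H(x,a))$ is a maximum of at most
$m$ sums of $n$ signs. The maximal inequality completes the proof.
\end{proof}

\begin{theorem}[General upper bound]\label{thm:half}
If $\HNN(f)\le m$ and $d=\dist(f,g)\ge1$, then
\[
\HNN(g)\le\Bigl(\tfrac12+O\bigl(d\sqrt{\log(2m)/n}\bigr)\Bigr)2^n.
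\]
\end{theorem}

\begin{proof}
Let $A$ represent $f$, with $|A|\le m$. Let $B$ be the union of all even
levels and of the levels $\varphi_A(y)-1,\varphi_A(y),\varphi_A(y)+1$
for each changed input $y$. Then $\varphi_B$ is zero on the chosen levels
and one on the others. In particular, every edge flat for $A$ is flat
for $B$.

An edge sensitive for $g$ either is sensitive for $f$ or has a changed
endpoint. In the first case it is flat for $A$. In the second, both
endpoints lie in $B$. Thus $B$ represents $g$ by Lemma~\ref{lem:flat}.
The even levels contain at most $2^{n-1}+v(A)/2$ points, and each level
contains at most $v(A)$. Apply Lemma~\ref{lem:levels}.
\end{proof}

\section{Forcing half of the cube}\label{sec:lower}

\begin{theorem}[Logarithmically many anchors]\label{thm:lower}
For every $\eps>0$ there is a constant $C$ such that, for all
sufficiently large $n$, some $f:\cube\to\{0,1\}$ with
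$\HNN(f)\le C\log n$ has the following properties.
\begin{enumerate}[(i)]
\item There is $g$ with $\dist(f,g)=1$ and $\HNN(g)\ge(1/2-\eps)2^n$.
\item There is $g'$ with $\dist(f,g')\le C\sqrt n$ and
$\HNN(g')\ge(1-\eps)2^n$.
\end{enumerate}
\end{theorem}

We construct an anchor set $A$ and put
\begin{equation}\label{eq:parity}
f(w)=|w|+\varphi_A(w)\pmod2.
\end{equation}
The sensitive edges of $f$ are exactly the flat edges of $A$. Hence
$A$ represents $f$, and our task is to control the flat components.

\subsection{Scores and slides}

For a nonempty $P\subseteq\{0,1\}^k$, define the \emph{score}
$\sigma_P(x)=|x|-\varphi_P(x)$. It satisfies $|\sigma_P|\le k$, and
changing a zero to a one raises it by $0$, $1$, or $2$. In particular,
$\operatorname{Var}\sigma_P\le k$. An edge is flat exactly when the
score changes by one.

A \emph{slide} is a step along a flat edge that changes a one to a zero.
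The \emph{reach} of $x$ is the greatest number of successive slides
starting at $x$.

\begin{lemma}[Blocks with long reach]\label{lem:block}
For every $\eps>0$ and every sufficiently large integer $R$, there are
$k\le10R$ and a set $P\subseteq\{0,1\}^k$ of size $O_\eps(\log R)$ such that:
\begin{enumerate}[(a)]
\item at least $(1-\eps)2^k$ points have reach at least $R$;
\item there are points $p^0,p^1$ whose scores have opposite parities,
such that both points and all their neighbors have reach at least $3$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:block}. It combines two copies of a
block with reach $r$, placed almost $r^2$ apart. Their scores typically
differ by less than $r$, so slides in the leading copy bring the
difference down to one. At that point the coordinates separating the
copies supply almost $r^2$ further slides.

\subsection{Three clusters}

For the rest of this section, $\eps$ is fixed and $n$ is sufficiently
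large. Apply Lemma~\ref{lem:block} with $R=\lceil n^{2/3}\rceil$.
Write a point of $\cube$ as
\[
w=(x_1,x_2,x_3,z_1,z_2,z_3),
\]
where each $x_i$ has length $k$ and the lengths of the $z_i$ differ by
at most one. We call $x=(x_1,x_2,x_3)$ the \emph{inner part} of $w$.
Indices are taken modulo three. Let $A_i$ consist of the points with
\[
x_i\in P,\qquad x_{i+1}\text{ and }z_i\text{ all ones},\qquad
\text{all other coordinates zero}.
\]
Put $A=A_1\cup A_2\cup A_3$, so that $|A|=O_\eps(\log n)$.
Levels and flat edges in $\cube$ now refer to $A$.

Let $t(u)$ be the number of ones minus the number of zeros in $u$.
The score of $A_i$ is
\[
S_i=|w|-\varphi_{A_i}(w)=\sigma_P(x_i)+t(x_{i+1})+t(z_i).
\]
With $S=\max_iS_i$, the identity $|w|=n/2+t(w)/2$ gives
\begin{equation}\label{eq:level}
\varphi_A(w)=|w|-S=\frac n2+\frac{S_1+S_2+S_3}{2}-S+O(k).
\end{equation}
The parity of $S_i$ depends only on $x_i$, and the choices
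$x_i=p^0,p^1$ give both parities. For a fixed inner part, choosing $|z_i|$
gives $S_i$ any value of the appropriate parity in $[-n/4,n/4]$.
Also, $z_i$ contains a one if $S_i\ge-n/4$ and a zero if $S_i\le n/4$.

Let $I=\{s_0,\ldots,s_1\}$ be the set of integers within $n/100$ of $n/2$.

\begin{lemma}[Prescribed scores]\label{lem:prescribe}
Fix an inner part and $e_1,e_2,e_3\in\{0,1\}$ such that the numbers
$S_i-e_i$ have the same parity. For each $s\in I$ there is exactly one
$T$ for which some point of level $s$ with this inner part has scores
$S_i=T+e_i$. It satisfies $|T|\le n/40$.
\end{lemma}

\begin{proof}
The inner part and $T$ determine the weights $|z_i|$. Raising $T$ by two
raises $|w|$ by three and $S$ by two, so it raises the level by one.
By~\eqref{eq:level}, the level is $n/2+T/2+O(k)$, and $k=o(n)$.
\end{proof}

Call a point \emph{contested} if one of its scores equals $S-1$.

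\begin{lemma}[One component per level]\label{lem:contested}
For each $s\in I$, the contested points of level $s$ lie in a single
flat component $K_s$.
\end{lemma}

\begin{proof}
Such points exist by Lemma~\ref{lem:prescribe}. If $S_i=S-1$, changing
a zero of $z_i$ to a one raises both $S$ and $|w|$ by one. This edge is
flat and joins two contested points. Call the step an \emph{up move}
in $z_i$. Its reverse, a \emph{down move}, may use any one in $z_i$
whenever the point is contested and $S_i$ is the unique maximum.

\paragraph{A fixed inner part.}
Call an inner part \emph{mixed} if the three scores do not all have the
same parity. Let $w$ be a contested point of level $s$. Its inner part
$x$ is mixed; let $o$ be the index whose parity differs from the other two.
Name the indices $i,j,l$ so that $S_i=S$ and $S_j=S-1$.
Equation~\eqref{eq:level} gives $s=n/2+S_l/2+O(k)$, so $|S_l|\le n/40$.

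While $S_l\le S-2$, make down moves alternately in $z_i$ and $z_j$.
They are available because the leading score exceeds $S_l$.
This ends with all three scores within one of each other. If $S_o$ is
the smallest, make an up move in $z_o$. Now $S_o=T+1$ and the other two
scores equal $T$, for some $T$. Call such a point \emph{central}.

By Lemma~\ref{lem:prescribe}, central points exist for every mixed $x$
and every $s\in I$, and $x,s$ determine their weights $|z_1|,|z_2|,|z_3|$.
In $z_o$, a down move followed by an up move exchanges any one with any
zero. In either of the other two strings, an up move followed by a down
move does the same. Thus all contested points of level $s$ with inner
part $x$ lie in one flat component, which we denote by $K_s(x)$.

\paragraph{Changing the inner part.}
Suppose $S_{l-1}$ and $S_{l+1}$ have opposite parities, and obtain $x'$
from $x$ by changing a zero of $x_l$ to a one. At a central point,
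these two scores equal $S$ and $S-1$ in some order. Make a bounded number
of up moves, alternately in $z_{l-1}$ and $z_{l+1}$, until
\[
S_{l+1}=S_{l-1}+1>S_l+3.
\]
Now change the chosen bit of $x_l$. This raises $S_{l-1}$ by two,
raises $S_l$ by at most two, and leaves $S_{l+1}$ fixed. The edge is flat
and ends at a contested point. Hence $K_s(x)=K_s(x')$. By repetition,
$x_l$ can be replaced by any string whenever the other two parities differ.

The six mixed parity patterns form a cycle under changes of one entry.
Every entry changes along the cycle, and when it does, the other two
differ. Going around once, with $p^0$ or $p^1$ as each new string, takes
any mixed inner part into $\{p^0,p^1\}^3$. The same cycle joins the six
mixed members of this set. Thus $K_s(x)$ is independent of $x$.
\end{proof}

\begin{lemma}[Entering the components]\label{lem:enter}
Let $w$ have level $s\in I$. If $S_i$ is the unique maximum and $x_i$
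has reach at least $S_i-S_{i+1}$ with respect to $P$, then $w\in K_s$.
Consequently, $\bigcup_{s_0<s<s_1}K_s$ has measure at least $1-\eps-o(1)$.
\end{lemma}

\begin{proof}
A slide in $x_i$ lowers $S_i$ by one, lowers $S_{i-1}$ by two, and leaves
$S_{i+1}$ fixed. Make $S_i-S_{i+1}-1$ slides. The score $S_i$ remains
maximal, so all these edges are flat for $A$. The last point is contested.

For a random $w$, the variables $\beta_i=\sigma_P(x_i)+t(x_{i+1})$ have
a common mean and variance $O(n^{2/3})$. With probability $1-o(1)$,
\[
|\beta_i-\beta_j|<n^{2/5}\le|t(z_i)-t(z_j)|,
\qquad |t(z_i)|\le n^{3/5}\qquad(i\ne j).
\]
On this event the level is $n/2+O(n^{2/3})$. The index $i$ maximizing
$t(z_i)$ also has the unique largest score, and
$S_i-S_{i+1}\le3n^{3/5}\le R$. This index is a function of
$z_1,z_2,z_3$ alone. So the probability that the corresponding $x_i$ has
reach less than $R$ is at most $\eps$.
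\end{proof}

\subsection{Propagation between levels}

The following points link each component to the one below it.

\begin{lemma}[Peaks]\label{lem:peaks}
For every $s$ with $s_0<s\le s_1$:
\begin{enumerate}[(a)]
\item there is $u_s\in K_s$ all of whose neighbors lie in $K_s\cup K_{s-1}$;
\item there is $y_s$ of level $s$ such that all its neighbors have level
$s-1$ and at least one lies in $K_{s-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each coordinate is identically one on some $A_i$ and identically zero
on another. So flipping any bit of any point lowers its distance to at
least one of the three clusters.

For (a), choose an inner part in $\{p^0,p^1\}^3$ with suitable parities.
Lemma~\ref{lem:prescribe} gives a point $u_s$ of level $s$ with scores
$(T+1,T,T)$. It is contested, and its distances to the clusters are
$s,s+1,s+1$. Every neighbor therefore has level at most $s$.
Those of level $s$ lie in $K_s$. A neighbor of level $s-1$ has distance
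$s-1$ from $A_1$ and distances between $s$ and $s+2$ from $A_2,A_3$.
Its score $S_1$ is the unique maximum, and $S_1-S_2\le3$.
Lemmas~\ref{lem:block}(b) and~\ref{lem:enter} place it in $K_{s-1}$.

For (b), choose $y_s$ in the same way with scores $(T,T,T)$. All three
clusters are at distance $s$, so every neighbor has level $s-1$.
Changing a zero of $z_1$ gives the scores $(T+2,T,T)$, and
Lemma~\ref{lem:enter} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $f$ by~\eqref{eq:parity}, and obtain $g$ by changing its value at
$y_{s_1}$. No edge at this point is flat for $A$. Hence all these edges
become sensitive, while all flat edges remain sensitive.

Let $B$ represent $g$. By Corollary~\ref{cor:force}, $\varphi_B$ takes
a single value $\psi(s)$ on $K_s$. Moreover, $B$ contains every neighbor
of $y_{s_1}$, so $\psi(s_1-1)=0$. For $s_0<s<s_1$ we have
\[
\psi(s)=0\ \Longrightarrow\ \psi(s-1)\le1,
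\qquad
\psi(s)=1\ \Longrightarrow\ \psi(s-1)=0.
\]
The first implication holds because $u_s$ has a neighbor of level $s-1$,
which lies in $K_{s-1}$. For the second, $u_s$ has a neighbor in $B$.
That neighbor cannot lie in $K_s$, so it lies in $K_{s-1}$.

By downward induction, $\Lambda=\{s:s_0\le s<s_1,\ K_s\subseteq B\}$
meets every pair of consecutive levels in this range. In the notation
of Lemma~\ref{lem:levels},
\[
2\sum_{s\in\Lambda}a_s
\ge\sum_{s_0<s<s_1}\min\{a_{s-1},a_s\}
\ge\sum_{s_0<s<s_1}a_s-v(A)
\ge(1-\eps-o(1))2^n.
\]
At most $(\eps+o(1))2^n$ points lie outside the components $K_s$, by
Lemma~\ref{lem:enter}. Thus $|B|\ge(1/2-2\eps)2^n$ for large $n$.

For (ii), note that $\varphi_A$ has variance at most $n/4$, and that its
mean is $n/2+O(n^{2/3})$ by~\eqref{eq:level}. Let $I'$ be the set of
levels within $\sqrt{n/\eps}$ of the mean. Together they have measure
at least $1-\eps$. Obtain $g'$ by changing $f$ at $y_{s+1}$ for every
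$s\in I'$. These $O_\eps(\sqrt n)$ points are strict local maxima of
$\varphi_A$, so no two are adjacent. As above, every representation of
$g'$ contains $K_s$ for all $s\in I'$, and therefore has size at least
$(1-2\eps-o(1))2^n$. Replacing $\eps$ by $\eps/3$ proves both parts.
\end{proof}

\section{Representations with few anchors}\label{sec:few}

We now show that no construction with $o(\log n)$ anchors has the same effect.

\begin{theorem}[Sublogarithmic size]\label{thm:few}
There is an absolute constant $\kappa_0>0$ such that, whenever $n\ge2$,
$m\ge1$, and $\kappa=m/\log n\le\kappa_0$,
\[
M(n,m)=O\bigl(\kappa\log(1/\kappa)\bigr)\,2^n.
\]
\end{theorem}

Fix a representation $A$ of $f$ with $|A|\le m$. Taking $\kappa_0$ small
also makes $n$ large. Order the anchors, and let the \emph{cell} $V_a$
consist of the inputs whose first nearest anchor is $a$. A step towards
$a$ decreases none of the margins $d_H(x,b)-d_H(x,a)$, so $V_a$ is closed
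under such steps.

The following estimate compares the boundary of a cell with the cell
itself. It is a discrete argument in the spirit of Nazarov's bounds on
Gaussian perimeter~\cite{Nazarov}.

\begin{lemma}[Small margins]\label{lem:margin}
For distinct $a,b\in A$ and $\theta\ge1$,
\[
\bigl|\{x\in V_a:d_H(x,b)-d_H(x,a)\le\theta\}\bigr|
=O\bigl(\theta\,|V_a|/\sqrt{d_H(a,b)}\bigr).
\]
\end{lemma}

\begin{proof}
Put $D=d_H(a,b)$. We may assume $\theta\le\sqrt D$. Fix the values of
$x$ on the coordinates where $a$ and $b$ agree. In the remaining
$D$-cube, let $\delta_i$ be the density of $V_a$ in the layer of points
that differ from $a$ in $i$ places. Since $V_a$ is closed under steps
towards $a$, counting edges between layers shows that $\delta_i$ is
nonincreasing.

The margin on layer $i$ is $D-2i$. Put $i_0=\lceil(D-\theta)/2\rceil$.
The points to be counted lie in the at most $2\theta$ layers with
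$i_0\le i\le D/2$, so there are $O(\theta\delta_{i_0}2^D/\sqrt D)$ of them.
Since $i_0\ge(D-\sqrt D)/2$, the layers with $i\le i_0$ occupy a constant
fraction of the $D$-cube. They contain $\Omega(\delta_{i_0}2^D)$ points
of $V_a$. Sum over the fixed values.
\end{proof}

For a nonempty $\Gamma\subseteq A$, let $J(\Gamma)$ be the set of
coordinates that are not constant on $\Gamma$, and let
$j(\Gamma)=|J(\Gamma)|$. Call $\Gamma$ \emph{isolated} if
\begin{equation}\label{eq:isolated}
j(\Gamma)\le\frac n2,\qquad
\bigl(j(\Gamma)+1\bigr)\sum_{b\in A\setminus\Gamma}
\frac1{\sqrt{\varphi_\Gamma(b)}}\le\kappa.
\end{equation}
An anchor is \emph{exposed} if it belongs to no isolated set.

\begin{lemma}[Exposed cells]\label{lem:exposed}
If $\kappa_0$ is sufficiently small, the cells of the exposed anchors
have total measure $O(\kappa\log(1/\kappa))$.
\end{lemma}

Appendix~\ref{app:exposed} gives the proof. An exposed anchor has
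competitors on many distance scales, and each scale roughly halves
the measure available to its cell.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $g$ differ from $f$ only at $y$. If isolated sets $\Gamma,\Gamma'$
intersect and $b\in\Gamma'\setminus\Gamma$, then
\[
j(\Gamma')\ge\varphi_\Gamma(b)\ge(j(\Gamma)+1)^2>j(\Gamma).
\]
This cannot hold in both directions, so one set contains the other.
The maximal isolated sets are therefore disjoint. Below, $\Gamma$ ranges
over these sets.

\paragraph{The new anchors.}
Let $W_\Gamma$ be the set of inputs all of whose nearest anchors lie in
$\Gamma$. These sets are disjoint. On $W_\Gamma$, the nearest anchors,
and hence the value of $f$, depend only on the coordinates in $J(\Gamma)$.
A \emph{$\Gamma$-fiber} is a subcube whose free coordinates are $J(\Gamma)$.
Let $U_\Gamma$ be the union of those $\Gamma$-fibers that lie in $W_\Gamma$
together with all their neighbors, and that contain neither $y$ nor a
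neighbor of $y$. Put
\[
B=\cube\setminus\bigcup_\Gamma U_\Gamma.
\]
This set contains $y$. Keeping everything outside a shielded region is
a variant of the boundary construction in~\cite[Proposition~3.3]{CG}.

\paragraph{Correctness.}
A point outside $U_\Gamma$ with a neighbor in $U_\Gamma$ lies in
$W_\Gamma$, and hence in $B$. So on $U_\Gamma$ the function $\varphi_B$
is the distance to the complement of $U_\Gamma$. It is therefore constant
on each $\Gamma$-fiber in $U_\Gamma$.

Consider an edge sensitive for $g$. If both endpoints lie in $B$, it is
flat for $B$. Otherwise one endpoint lies in some $U_\Gamma$. Then the
edge avoids $y$, is sensitive for $f$, and has both endpoints in
$W_\Gamma$. Its direction must belong to $J(\Gamma)$, so it is again flat
for $B$. By Lemma~\ref{lem:flat}, $B$ represents $g$.

\paragraph{Size.}
Let $a\in\Gamma$. By Lemma~\ref{lem:margin} and~\eqref{eq:isolated},
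all but $O(\kappa|V_a|)$ points $x\in V_a$ satisfy
\[
d_H(x,b)-d_H(x,a)>2(j(\Gamma)+1)\qquad(b\in A\setminus\Gamma).
\]
For such an $x$, the ball of radius $j(\Gamma)+1$ around $x$ lies in
$W_\Gamma$. So $x\in U_\Gamma$ unless its fiber contains $y$ or a neighbor
of $y$. Over all $\Gamma$, these exceptional fibers contain at most
$m(n+1)2^{n/2}=O(\kappa2^n)$ points. Lemma~\ref{lem:exposed} bounds
the remaining cells.
\end{proof}

\section{Consequences and further questions}\label{sec:consequences}

\begin{corollary}[The threshold]\label{cor:threshold}
Let $m=m(n)\ge1$. If $m=o(\log n)$, then $M(n,m)=o(2^n)$.
If $m/\log n\to\infty$ and $\log m=o(n)$, then $M(n,m)=(1/2+o(1))2^n$.
\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{thm:few}. For the second,
combine Theorem~\ref{thm:half} with Theorem~\ref{thm:lower}(i), applied
for every fixed $\eps>0$.
\end{proof}

Redina~\cite[Corollary~20]{Redina} showed that the polynomial-size classes
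for real anchors and for min-plus forms are unaffected by polynomially
many changes. Proposition~\ref{prop:majority} shows that the corresponding
statement for Boolean anchors fails for one change. A slightly finer grid
removes the obstruction. The construction below follows the idea of
adding one form per changed input in~\cite[Theorem~9]{Redina}.

\begin{proposition}[Quarter-integer anchors]\label{prop:quarter}
If $\HNN(f)\le m$ and $\dist(f,g)=d$, then $g$ has a Euclidean
nearest-neighbor representation with at most $m+d$ labeled anchors in
$\frac14\mathbb Z^n\cap[-1,2]^n$.
\end{proposition}

\begin{proof}
Replace each Boolean anchor $a$ by $a'=\frac12a+(\frac14,\ldots,\frac14)$,
with label $f(a)$. Since $\norm{x-a'}^2=n/16+d_H(x,a)/2$ on the cube,
this preserves $f$. For a changed input $y$ with a nearest anchor $a'$,
put $c=2y-a'$. Then
\[
\norm{x-c}^2-\norm{x-a'}^2
=4\sum_{i:\,x_i\ne y_i}|y_i-a'_i|
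\]
is zero at $y$ and at least one at every other input. Move the first
coordinate of $c$ by $1/4$ towards $y_1$. Every squared distance from
$c$ to an input decreases by an amount between $1/16$ and $13/16$.
The resulting point is strictly closer to $y$ than $a'$ is, and strictly
farther from every other input. Add one such point, labeled $g(y)$, for
each changed $y$. It is uniquely nearest at $y$ and is not nearest
anywhere else.
\end{proof}

For initial representations with Boolean anchors, this improves the
$m+3d$ anchors and $O(\log(n+1))$ bits per coordinate given
by~\cite[Theorem~14]{Redina} to $m+d$ anchors and $O(1)$ bits.

We leave three questions open. The first is whether $M(n,m)/2^n$ has a
limit when $m\sim c\log n$, and how it depends on $c$. Our bounds
give only the behavior as $c\to0$ and $c\to\infty$. The second is the
order of $M(n,m)$ for fixed $m\ge3$. The third concerns the number of
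changes needed to force $(1-\eps)2^n$ anchors, for fixed $\eps<1/2$,
from $C\log n$ anchors with $C$ sufficiently large.
Theorems~\ref{thm:half} and~\ref{thm:lower}(ii) place it between the
orders $\sqrt{n/\log\log n}$ and $\sqrt n$.

\appendix
\section{Proof of the block construction}\label{app:block}

We prove Lemma~\ref{lem:block}. Fix a large constant $r_*=r_*(\eps)$,
and let $R>r_*$.

\subsection{Scales and anchors}

Starting from $R$, apply the map $r\mapsto\lceil\sqrt r\log r\rceil$
until the value is at most $r_*$. List the values in increasing order
as $r_0<\cdots<r_h=R$, and put $\ell_j=\log r_j$. For large $r_*$,
\[
\sqrt{r_*}<r_0\le r_*,\qquad
r_{j-1}\le r_j^{2/3},\qquad
\ell_j\ge(3/2)^{j-1}\log r_*\qquad(1\le j\le h).
\]
We also have
$\ell_{j-1}\le\frac12\ell_j\bigl(1+O(\ell_j^{-1}\log\ell_j)\bigr)$.
Since the $\ell_j$ grow geometrically, the product of the error factors
is bounded. Thus $1\le\ell_0=O(2^{-h}\log R)$, or $2^h=O(\log R)$.

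Let $k_0=4r_0$ and $P_0=\{0,1\}^{k_0}$. For $j\ge1$, put
$k_j=2k_{j-1}+8r_j$ and write points as $(x,z,x',z')$, where $x,x'$ have
length $k_{j-1}$ and $z,z'$ have length $4r_j$. With $\mathbf0,\mathbf1$
denoting constant strings, define
\[
P_j=\{(p,\mathbf1,\mathbf0,\mathbf0):p\in P_{j-1}\}
\cup\{(\mathbf0,\mathbf0,p,\mathbf1):p\in P_{j-1}\}.
\]
By induction, $k_j\le10r_j$. The set $P=P_h$ has size
$2^h2^{4r_0}=O_\eps(\log R)$. The scores $\sigma_j=\sigma_{P_j}$ satisfy
\begin{equation}\label{eq:recursion}
\sigma_j(x,z,x',z')
=\max\{\sigma_{j-1}(x)+t(z),\ \sigma_{j-1}(x')+t(z')\}.
\end{equation}

\subsection{Reach of a typical point}

Let $\eta_j$ be the measure of the points whose reach for $P_j$ is less
than $r_j$. Every edge is flat for $P_0$, so there the reach of $x$ is
$|x|$. Chebyshev's inequality gives $\eta_0\le1/r_0$.

For $j\ge1$, put $\tau=t(z)-t(z')$ and
$\xi=\sigma_{j-1}(x)-\sigma_{j-1}(x')$. Let $x^*=x$ if $\tau\ge0$, and
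$x^*=x'$ otherwise. Suppose that
\begin{equation}\label{eq:good}
|\xi|<|\tau|\le r_{j-1}/2,\qquad
|z|,|z'|\ge r_j,\qquad
x^*\text{ has reach at least }r_{j-1}.
\end{equation}
The term of~\eqref{eq:recursion} containing $x^*$ then exceeds the other
by an integer $\gamma$ with $1\le\gamma\le r_{j-1}$. Make $\gamma-1$ slides
in $x^*$. Each lowers the maximum by one, so each is a slide for $P_j$.
The two terms now differ by one.

Change a one to a zero in whichever of $z,z'$ belongs to the larger term.
That term falls by two and the maximum falls by one. This is a slide,
after which the other term leads by one. Since $|z|,|z'|\ge r_j$, we can
make at least $r_j$ such slides.

It remains to estimate the probability of~\eqref{eq:good}. The variable
$\tau$ is a sum of $8r_j$ independent signs and is independent of $x,x'$.
The variable $\xi$ has mean zero and variance at most $2k_{j-1}$. Hence
\[
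\Pr(|\tau|\le|\xi|)=O\bigl(\sqrt{r_{j-1}/r_j}\bigr)=O(r_j^{-1/6}),
\qquad
\Pr(|\tau|>r_{j-1}/2)\le\frac{32r_j}{r_{j-1}^2}\le\frac{32}{\ell_j^2}.
\]
The condition on $|z|,|z'|$ fails with probability at most $2/r_j$.
The string $x^*$ is uniform, so the last condition fails with probability
$\eta_{j-1}$. Thus $\eta_j\le\eta_{j-1}+O(\ell_j^{-2})$, and
$\eta_h=O(1/\log^2r_*)$. A sufficiently large $r_*$ gives (a).

\subsection{The distinguished points}

The set $P$ is a union of $2^h$ subcubes of dimension $4r_0$, any two
at distance at least $8r_0$. Choose one of them, say $Q$. Let $p^0\in Q$
have all free coordinates equal to one, and let $p^1\in Q$ be a neighbor
of $p^0$. Their scores differ by one.

Within distance five of $p^0$ we have $\varphi_P=\varphi_Q$, so edges
there in the free directions of $Q$ are flat. A point within distance
two of $p^0$ has at least three free coordinates equal to one, and hence
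admits three slides. This proves (b).\qed

\section{The measure of the exposed cells}\label{app:exposed}

We prove Lemma~\ref{lem:exposed}. For $a\in A$, let $\nu_a(D)$ be the
number of anchors within distance $D$ of $a$. Let $\rho_a$ be the least
real number $\rho\ge1/\kappa$ such that $\nu_a(D)\le\log D$ for all
$D\ge\rho$. It exists because $\nu_a$ is bounded and right-continuous.
If $\rho_a>1/\kappa$, minimality gives $\nu_a(\rho_a)\ge\log\rho_a$.
In either case,
\begin{equation}\label{eq:radius}
\log\rho_a\le\nu_a(\rho_a)\log(1/\kappa).
\end{equation}

\subsection{A competitor on every scale}

Let $a$ be exposed, $D\ge\rho_a$, and $D\log D\le n/2$. We claim that
some anchor $b$ satisfies
\begin{equation}\label{eq:competitor}
D<d_H(a,b)\le C_0\,\kappa^{-2}D^2\log^4D,
\end{equation}
where $C_0$ is absolute.

Let $\Gamma$ consist of the anchors within distance $D$ of $a$. Then
$j(\Gamma)\le D\nu_a(D)\le D\log D$. Since $\Gamma$ is not isolated,
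the second inequality in~\eqref{eq:isolated} fails. In particular,
$\Gamma\ne A$. Let $\Delta$ be the distance from $a$ to $A\setminus\Gamma$.
If $\Delta\le2D$, the claim holds. Otherwise
$\varphi_\Gamma(b)\ge d_H(a,b)/2$ for all $b\in A\setminus\Gamma$, and
\[
\frac{\kappa}{2D\log D}
<\sum_{b\in A\setminus\Gamma}\frac1{\sqrt{\varphi_\Gamma(b)}}
\le\sum_{i\ge0}\frac{\sqrt2\,\nu_a(2^{i+1}\Delta)}{\sqrt{2^i\Delta}}
=O\Bigl(\frac{\log\Delta}{\sqrt\Delta}\Bigr).
\]
As $1/\kappa\le D$, this first gives $\log\Delta=O(\log D)$ and then
gives~\eqref{eq:competitor}.

\subsection{Each scale halves the measure}

For an exposed anchor $a$, put
$Y_a=\{x:d_H(x,a)\le\varphi_A(x)+2\rho_a\}$. We show that
\begin{equation}\label{eq:halving}
\Pr(x\in Y_a)=O(\log\rho_a/\log n).
\end{equation}
Define
\[
D_0=\rho_a^2,\qquad \ell_i=\log D_i,\qquad
D_{i+1}=\kappa^{-2}D_i^2\ell_i^{13}.
\]
The number $\ell_0\ge2\log(1/\kappa)$ is large when $\kappa_0$ is small,
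and $2\ell_i\le\ell_{i+1}\le2\ell_i+13\log\ell_i+\ell_0$. The lower bound
gives $\ell_i\ge2^i\ell_0$. It follows that the product of the ratios
$\ell_{i+1}/(2\ell_i)$ is bounded, so $\ell_i=O(2^i\ell_0)$.
Let $h$ be the first index with $D_h>\sqrt n$. Then
$2^{-h}=O(\log\rho_a/\log n)$, and it suffices to bound the probability
in~\eqref{eq:halving} by $O(2^{-h})$.

For $0\le i<h$, the value $D=D_i\ell_i^4$ satisfies $D\ge\rho_a$,
$\log D\le2\ell_i$, and $D\log D\le n/2$. Since $\ell_i\ge16C_0$,
equation~\eqref{eq:competitor} provides an anchor $b_i$ with
\[
D_i\ell_i^4<d_H(a,b_i)\le D_{i+1}.
\]
Let $Q_i$ be the set of coordinates on which $a$ and $b_i$ differ. For a
random $x$, the margin $d_H(x,b_i)-d_H(x,a)$ is a sum of independent signs
indexed by $Q_i$. Write it as $X_i+Z_i$, where $X_i$ contains the terms
indexed by $Q_0\cup\cdots\cup Q_{i-1}$. There are at most
$D_1+\cdots+D_i\le2D_i$ terms in $X_i$, and at least $D_i\ell_i^4/2$
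terms in $Z_i$. With $\lambda_i=\ell_i\sqrt{D_i}\ge2\rho_a$, we obtain
\[
\Pr(X_i>\lambda_i)\le2\ell_i^{-2}\le4^{-i},\qquad
\Pr(Z_i\ge-2\lambda_i)\le\tfrac12+O(\ell_i^{-1})
=\tfrac12\bigl(1+O(2^{-i})\bigr).
\]

On $Y_a$ we have $X_i+Z_i\ge-\lambda_i$ for every $i$. So for each $i$,
either $X_i>\lambda_i$ or $Z_i\ge-2\lambda_i$. The variables $Z_i$ depend
on pairwise disjoint sets of coordinates, and $X_i$ uses none of the
coordinates of $Z_{i+1},\ldots,Z_{h-1}$. Split according to the last $i$
with $X_i>\lambda_i$, if there is one. Independence gives
\[
\Pr(x\in Y_a)\le O(2^{-h})+\sum_{i=0}^{h-1}4^{-i}\,O\bigl(2^{-(h-1-i)}\bigr)
=O(2^{-h}).
\]

\subsection{Summing over the anchors}

We finish with a Vitali selection. Consider the exposed anchors in order
of nonincreasing $\rho_a$. Select $a$ if its ball of radius $\rho_a$ is
disjoint from the balls of all anchors selected earlier. Every exposed
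anchor $a'$ is then within distance $2\rho_a$ of some selected $a$,
so $V_{a'}\subseteq Y_a$. Disjointness gives
$\sum_{a\text{ selected}}\nu_a(\rho_a)\le m$.
By~\eqref{eq:radius} and~\eqref{eq:halving}, the exposed cells have total
measure at most
\[
\sum_{a\text{ selected}}O\Bigl(\frac{\log\rho_a}{\log n}\Bigr)
=O\Bigl(\frac{m\log(1/\kappa)}{\log n}\Bigr)
=O\bigl(\kappa\log(1/\kappa)\bigr).
\]
This proves the lemma.\qed

\end{document}
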